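\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\one}{\mathbf{1}}

\title{\bf The Price of Delays in Min-Max Optimization\\ on Every Asynchronous Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth convex-concave problems whose objective is split among $n$ agents that compute and communicate asynchronously. The network may be directed and time-varying, messages may be lost, and delays may be unbounded. We show that the best accuracy attainable in a given execution is determined by one number $H$, the expected length of a random walk that runs backward through the execution. A single decentralized algorithm, with no advance knowledge of the delays, has duality gap $O(1/H)$ at all times. Conversely, for every execution and equally weighted agents, every randomized algorithm has worst-case gap $\Omega(1/(H\log (2n)))$, even if it knows all delays beforehand. With a parameter server the logarithm disappears and the optimal gap is $\Theta(1/H)$. In particular, the gap after $T$ rounds is $O(\tau_{\rm avg}/T)$, where $\tau_{\rm avg}$ is the delay averaged over agents and rounds. No similarity between the agents' objectives is needed. We also give upper and lower bounds on the linear rate for strongly convex-strongly concave functions.
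\end{abstract}

\section{Introduction}
Min-max problems from robust learning and game theory are often solved on several machines, and their gradients then arrive late. Adibi, Mitra, and Hassani \cite{adibi} observed that a delay of one step can make the extra-gradient method diverge. For delays of at most $\tau_{\max}$, they proved a rate $O(\sqrt{\tau_{\max}/T})$ for convex-concave functions and a linear rate with exponent proportional to $T/\tau_{\max}^3$ under strong convexity-concavity. Their work raises a basic question: \emph{how much accuracy must be lost because of delays?}

For a single stream of gradients, much is now known. Fujimoto, Abe, and Ariu \cite{fujimoto} obtain linear convergence in games through extra prediction. Censor and Shehu \cite{censor} show that the optimal rate for monotone variational inequalities with a fixed delay $\tau$ is $\Theta(\tau/T)$, which is attained by waiting for each answer. Esposito et al.\ \cite{esposito} obtain $O((\sigma_{\max}+1)/T)$ under varying delays, where $\sigma_{\max}$ is the largest number of outstanding gradients. When the two players have different delays, they pass to the larger one.

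In a distributed system, however, each agent holds a different part of the objective and sees each other part with a different delay. The optimal decentralized methods of \cite{kovalev} are synchronous, and they are optimal for the worst graph with a given spectral gap. The optimal time in \cite{tyurin}, for nonconvex minimization with heterogeneous data, contains the largest latency. Average-delay bounds are known for stochastic minimization when all workers sample the same objective \cite{cohen,koloskova}. Sliding methods \cite{lan} call different oracles at different frequencies, but the algorithm chooses these frequencies. None of these results says what can be achieved in a \emph{given} asynchronous execution. We answer that question.

\subsection{Summary of Main Results}
For an event $e$ of an execution, let $s_i(e)$ be the latest gradient computation of agent $i$ whose result has reached $e$. If agent $i$ has weight $p_i$ in the objective, we define the \emph{depth} of $e$ by
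\begin{equation}\label{eq:H}
H_0=0,\qquad H_e=1+\sum_{i=1}^n p_iH_{s_i(e)} .
\end{equation}
Put $p_{\min}=\min_ip_i$ and $q=1+\lceil\log_2(1/p_{\min})\rceil$. For equal weights, $q=1+\lceil\log_2 n\rceil$.

$\bullet$ In Section~\ref{sec:cc} we introduce Backward-Walk Dual Averaging (\texttt{BWDA}). At every event of every execution its duality gap is at most $17LD^2/H_e$, where $L$ is the smoothness constant and $D$ the radius (Theorem~\ref{thm:cc}). The method has no leader and never waits. It needs no bound on the delays, the gradients, or the differences between the local objectives.

$\bullet$ In Section~\ref{sec:sc} we show that its last iterate converges linearly in $H_e$ for strongly convex-strongly concave (SC-SC) functions, with linear dependence on the condition number $\kappa$ (Theorem~\ref{thm:sc}).

$\bullet$ In Section~\ref{sec:lb} we prove lower bounds for \emph{each} execution, against all randomized algorithms (Theorem~\ref{thm:lb}). They match Theorem~\ref{thm:cc} within a factor $O(q)$ on every network, and within an absolute constant when a server chooses the queries. They match the exponent of Theorem~\ref{thm:sc} in the same sense whenever $\kappa\ge \max\{8,1/p_{\min}\}$.

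Table~\ref{tab} collects these results. They concern latency: we use exact gradients and do not charge for message length or arithmetic.

\begin{table}[t]
\centering
\caption{Depth needed to reach accuracy $\epsilon$, up to absolute constants. Accuracy is the duality gap in the convex-concave rows and the relative squared distance (for small $\epsilon$) in the SC-SC rows. Each row holds for every individual schedule. The quantity $\Delta\le1/p_{\min}$ is defined in Section~\ref{sec:sc}.}
\label{tab}
\begin{tabular}{ll|cc}
\hline
Functions & Schedule & Sufficient (\texttt{BWDA}) & Necessary (any algorithm)\\
\hline\hline
Convex-concave & arbitrary & $LD^2/\epsilon$ & $LD^2/(q\epsilon)$\\
Convex-concave & centralized & $LD^2/\epsilon$ & $LD^2/\epsilon$\\
SC-SC & arbitrary & $(\kappa+\Delta)\log(1/\epsilon)$ & $(\kappa/q)\log(1/\epsilon)$\\
SC-SC & centralized & $(\kappa+\Delta)\log(1/\epsilon)$ & $\kappa\log(1/\epsilon)$\\
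\hline
\end{tabular}
\end{table}

\section{Problem Setting}\label{sec:set}
\textbf{The min-max problem.} Let $\Z=\mathcal X\times\mathcal Y$ be a product of closed convex subsets of Euclidean spaces, and fix $z_0\in\Z$. We consider
\[
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y),\qquad f=\sum_{i=1}^np_if_i,\qquad p_i>0,\qquad \sum_ip_i=1 .
\]
Only agent $i$ can evaluate $f_i$. For $z=(x,y)$ write $\Phi_i(z)=(\nabla_xf_i(z),-\nabla_yf_i(z))$ and $\Phi=\sum_ip_i\Phi_i$. The weight of a set $S$ of agents is $p(S)=\sum_{i\in S}p_i$.

\begin{Assumption}\label{as:f}
Each $\Phi_i$ is $L$-Lipschitz on $\Z$. For some $0\le\mu\le L$, the function $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$.
\end{Assumption}

The case $\mu=0$ is the convex-concave case; for $\mu>0$ let $\kappa=L/\mu$. The individual $f_i$ need not be convex-concave. A sum of terms with different smoothness constants $L_i$ is covered by taking $L=\sum_iL_i$ and $p_i=L_i/L$. We measure accuracy by
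\[
\Gap_D(\hat x,\hat y)=\sup\{f(\hat x,y)-f(x,\hat y):(x,y)\in\Z,\ \|(x,y)-z_0\|\le D\}.
\]
This is the usual duality gap if all of $\Z$ lies within distance $D$ of $z_0$.

\textbf{The delay model.} We describe an execution by its causal order \cite{lamport}, as in graph oracle models \cite{graph}. A \emph{schedule} consists of events $0,1,2,\dots$ and a strict partial order $\prec$ such that $v\prec e$ implies $v<e$. The relation $v\prec e$ means that everything computed at $v$ is available at $e$. Each event belongs to a set of agents, which may be empty. At that event each of these agents evaluates $f_i$ and $\Phi_i$ at a finite batch of points of $\Z$. The points chosen at $e$, and any output produced there, may depend only on answers obtained at events $v\prec e$, on the schedule, and on random bits.

Event $0$ belongs to all agents, precedes all other events, and evaluates only $z_0$. Some such initialization is necessary, since an agent that has never been heard from could hold an arbitrary linear function. We assume only that agents forget nothing and report their results in order.

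\begin{Assumption}\label{as:order}
If $v<v'$ belong to a common agent, then every predecessor of $v$ is a predecessor of $v'$, and every successor of $v'$ is a successor of $v$.
\end{Assumption}

This holds automatically when each agent works sequentially, because then $v\prec v'$. So the model includes every message-passing execution, with relays, local steps, lost messages, and crashes. It also includes pipelined oracles with ordered answers.

For $e\ne0$, let $s_i(e)$ be the largest event of agent $i$ that precedes $e$. Call a schedule \emph{centralized} if, whenever $v<e$, every predecessor of $v$ is a predecessor of $e$. This is the case when one server chooses all the queries. In a centralized schedule each $s_i$ is nondecreasing.

\subsection{The Depth of a Schedule}
Start at $e$, draw an agent $i$ from $p$, move to $s_i(e)$, and repeat until event $0$ is reached. The depth $H_e$ in \eqref{eq:H} is the expected number of moves. If the average in \eqref{eq:H} is replaced by a minimum, one obtains the number of complete synchronizations. That is the usual count of epochs in asynchronous optimization \cite{bertsekas,dave}.

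If every predecessor of $v$ is a predecessor of $e$, then $H_v\le H_e$. Indeed, for $v\neq 0$ we have $s_i(v)\le s_i(e)$, so Assumption~\ref{as:order} and induction give $H_{s_i(v)}\le H_{s_i(e)}$. Thus $H$ is nondecreasing along $\prec$ and along the events of each agent. The \emph{lags} $\delta_{ie}=H_e-H_{s_i(e)}$ therefore satisfy
\begin{equation}\label{eq:lag}
\delta_{ie}\ge0,\qquad \sum_ip_i\delta_{ie}=1\qquad(e\ne0).
\end{equation}

\textbf{Examples.} In a centralized schedule, let $\tau_{\rm avg}=\frac1T\sum_{k=1}^T\sum_ip_i(k-s_i(k))$. Lemma~\ref{lem:central} below shows that $H_T\ge T/(16\tau_{\rm avg})$. If one of $n$ equally weighted agents has latency $n$ and the others have latency $1$, then $H_T=\Theta(T)$, although there are only about $T/n$ epochs.

In a fixed network, suppose every agent has an event at each integer time, and news from $j$ reaches $i$ in $\tau_{ji}\in[1,\tau_{\max}]$ steps. Put $\bar\tau_i=\sum_jp_j\tau_{ji}$ and $\bar\tau=\sum_ip_i\bar\tau_i$. When the walk is at agent $i$ at time $t$, its next move lowers $t-\bar\tau_i$ by $\bar\tau$ in expectation. Hence the depth at time $t$ is $(t+O(\tau_{\max}))/\bar\tau$. It is governed by the average distance, and the diameter enters only additively.

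\section{Analysis of Backward-Walk Dual Averaging for Convex-Concave Functions}\label{sec:cc}
We define the method for all $\mu\ge0$, so that the lemmas of this section also serve the next one. Let $\theta=\mu/(16L)$.

\textbf{The weights.} Call agent $j$ \emph{fresh} at $e\neq0$ if $\delta_{je}\le4$, and let $A_e$ be the set of fresh agents. By \eqref{eq:lag},
\[
p(A_e)\ge\frac34,\qquad a_e\triangleq\frac1{p(A_e)}\sum_{j\in A_e}p_j\delta_{je}\in[0,1].
\]
The \emph{backward walk} moves from $e\ne0$ as follows.
\begin{itemize}
\item With probability $1-a_e$, it draws $j$ from $p$ conditioned on $A_e$ and moves to $s_j(e)$.
\item With probability $(1-\theta)a_e$, it draws $j$ from $p$ and moves to $s_j(e)$.
\item With probability $\theta a_e$, it is killed.
\end{itemize}
It stops on reaching $0$. Let $P_{ev}$ be its transition probabilities, and let $\rho_{el}$ be the probability that the walk started at $e$ visits $l$. In particular $\rho_{ee}=1$. These numbers can be computed from the past of $e$. Since the walk either reaches $0$ or is killed,
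\begin{equation}\label{eq:kill}
\rho_{e0}+\theta W_e=1,\qquad\text{where } W_e=\sum_{l\ne0}\rho_{el}a_l .
\end{equation}

\textbf{The model function.} Each event $l\ne0$ produces an iterate $z_l$. The stale estimate of $\Phi_i(z_l)$ and its error are
\[
g_{il}=\Phi_i(z_{s_i(l)}),\qquad r_{il}=\Phi_i(z_l)-g_{il}.
\]
The pair $(i,l)$ is \emph{settled} at $e$ if $l\preceq v\prec e$ for some event $v$ of agent $i$. Otherwise it is \emph{open} at $e$. A pair that is settled at $e$ is settled at every successor of $e$.

Let $\xi_{il}$ be independent variables with mean $1$ and variance at most $1/p_i$. We allow two choices. The choice $\xi_{il}=1$ gives a deterministic method. The choice $\xi_{il}=\mathrm{Bernoulli}(p_i)/p_i$ saves gradient evaluations. Define
\begin{equation}\label{eq:Psi}
\Psi_e(u)=8L\rho_{e0}\|u-z_0\|^2+\sum_{0\ne l\preceq e}\rho_{el}a_l\Big[\frac\mu2\|u-z_l\|^2+\sum_ip_i\psi^e_{il}(u)\Big],
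\end{equation}
where
\[
\psi_{il}^e(u)=\begin{cases}
\langle g_{il}+\xi_{il}r_{il},\,u-z_l\rangle&\text{if $(i,l)$ is settled at $e$},\\[2pt]
\langle g_{il},\,u-z_l\rangle-\frac L2\|u-z_l\|^2&\text{if $(i,l)$ is open at $e$}.
\end{cases}
\]

\begin{algorithm}[t]
\caption{Backward-Walk Dual Averaging (\texttt{BWDA}), at an event $e\ne0$}\label{alg}
\begin{algorithmic}[1]
\State Compute $H_e$, $a_e$, and the $\rho_{el}$ from the past of $e$.
\State Let $z_e$ minimize \eqref{eq:Psi} over $\Z$, with the term $l=e$ replaced by $a_e\langle\sum_ip_ig_{ie},u\rangle$.
\For{each agent $i$ to which $e$ belongs}
\State Draw $\xi_{il}$ for every $0\ne l\preceq e$ for which agent $i$ has not yet drawn it.
\State Evaluate $\Phi_i$ at $z_e$, and at each such $z_l$ with $\xi_{il}\ne0$.
\EndFor
\State Output $\bar z_e=W_e^{-1}\sum_{l\ne0}\rho_{el}a_lz_l$ if $\mu=0$, and $z_e$ if $\mu>0$.
\end{algorithmic}
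\end{algorithm}

The method is stated in Algorithm~\ref{alg}. By Assumption~\ref{as:order}, the vector $\xi_{il}r_{il}$ is known wherever $(i,l)$ is settled, so Step 2 uses only available information. That step amounts to one projection onto $\Z$. With the Bernoulli choice, each iterate causes at most $\sum_ip_i=1$ extra evaluation in expectation. Thus, if each event belongs to one agent, the method uses at most two evaluations per event on average.

\textbf{Key Insight and Outline of Analysis.} The method is a form of dual averaging \cite{nesterov} with optimistic estimates \cite{rakhlin} and sampled corrections \cite{alacaoglu}. Averaging over stale states appears in \cite{dave}, and regularizing toward stale iterates appears in \cite{esposito}. The new ingredient is the backward walk, which reweights the entire history at each event. It has three properties. It moves to $s_i(e)$ often enough to pay for the error $r_{ie}$. It collects total weight of order $H_e$. And it puts only constant weight on open pairs, even though the agents never agree on a common sequence of iterates. The first property holds by construction, and the next lemma proves the other two.

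\begin{lemma}\label{lem:walk}
Write $w^e_{il}=p_i\rho_{el}a_l$. For every $e\neq0$,
\[
\sum_{(i,l)\ \mathrm{open\ at}\ e}w^e_{il}\le11 .
\]
If $\mu=0$, then $W_e\ge H_e/2$.
\end{lemma}
\begin{proof}
Killing only decreases $\rho$, so we may assume $\theta=0$. Call the decrease of $H$ in one move its \emph{drop}. By \eqref{eq:lag}, the expected drop from $l$ is $(1-a_l)a_l+a_l\le2a_l$. The drops add up to $H_e$, so $H_e\le2W_e$.

Fix $i$ and let $v=s_i(e)$. We divide the positions $l\ne0$ of the walk into two groups.

First consider positions with $H_l\ge H_v-4$. The expectation of $\min\{\text{drop},4\}$ from $l$ is at least $a_l$: it equals $a_l$ given that a fresh agent is drawn, and $4$ otherwise. On any trajectory, these truncated drops sum to at most $H_e-(H_v-4)+4$ over the positions in question. So this group contributes at most $\delta_{ie}+8$ to $\sum_l\rho_{el}a_l$.

Now let $H_l<H_v-4$, which forces $v\ne0$. Each $j\in A_l$ is drawn with probability at least $p_j$. Hence, with probability at least $p(A_l\cap A_v)\ge1/2$, the walk draws an agent $j\in A_v$. In that case
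\[
H_{s_j(l)}\le H_l<H_v-4\le H_{s_j(v)} .
\]
Both $s_j(l)$ and $s_j(v)$ belong to agent $j$, so $s_j(l)<s_j(v)$. Assumption~\ref{as:order} gives $s_j(l)\prec v$. From then on every position $l'$ precedes $v$, and $(i,l')$ is settled at $e$. The expected number of positions $l$ in this group with $(i,l)$ open is therefore at most $2$.

Since $a_l\le1$, the total open weight is at most $\sum_ip_i(\delta_{ie}+10)=11$.
\end{proof}

By \eqref{eq:kill} and Lemma~\ref{lem:walk}, the Hessian of $\Psi_e$ is a multiple of the identity and is at least $(16L-11L)I$. The function in Step 2 equals $\Psi_e(u)+\frac12a_e(L-\mu)\|u-z_e\|^2$ up to a constant. It is thus strongly convex, and it has the same gradient as $\Psi_e$ at $z_e$. Writing $\Psi_e^*=\Psi_e(z_e)$, we obtain
\begin{equation}\label{eq:growth}
\Psi_e(u)\ge\Psi_e^*+\frac{5L}2\|u-z_e\|^2\qquad(u\in\Z).
\end{equation}
This also holds for $e=0$, with $\Psi_0^*=0$. We next show that $\Psi_e^*$ dominates the errors caused by delays.

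\begin{lemma}\label{lem:energy}
Let $V_e=\sum_{i,l}w^e_{il}\E\|r_{il}\|^2$. Under Assumptions \ref{as:f} and \ref{as:order}, $\E\Psi_e^*\ge 7V_e/(8L)$.
\end{lemma}
\begin{proof}
For $v\prec k$, let $C_{kv}$ be the set of pairs $(i,l)$ with $0\ne l\preceq v$ that are open at $v$ and settled at $k$. We have $\rho_{kl}=\sum_vP_{kv}\rho_{vl}$ for $l\ne k$, and the term $l=k$ of $\Psi_k$ vanishes at $z_k$. Therefore
\begin{equation}\label{eq:rec}
\Psi_k^*=\sum_vP_{kv}\Big[\Psi_v(z_k)+\sum_{C_{kv}}w^v_{il}\Big(\xi_{il}\langle r_{il},z_k-z_l\rangle+\frac L2\|z_k-z_l\|^2\Big)\Big].
\end{equation}
Put $N_{kv}=\sum_{C_{kv}}w^v_{il}(\xi_{il}-1)r_{il}$. By Young's inequality, the inner sum in \eqref{eq:rec} is at least
\[
-\sum_{C_{kv}}\frac{w^v_{il}\|r_{il}\|^2}{2L}-\frac{\|N_{kv}\|^2}{2L}-\frac L2\|z_k-z_v\|^2+\sum_{C_{kv}}w^v_{il}(\xi_{il}-1)\langle r_{il},z_v-z_l\rangle .
\]
The vectors $z_l$ and $r_{il}$ with $l\preceq v$ depend only on the variables $\xi$ of pairs settled at $v$. They are thus independent of the variables indexed by $C_{kv}$. So the last sum has mean zero. Also, since $w^v_{il}\le p_i$,
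\[
\E\|N_{kv}\|^2\le\sum_{C_{kv}}\frac{(w^v_{il})^2}{p_i}\E\|r_{il}\|^2\le\sum_{C_{kv}}w^v_{il}\E\|r_{il}\|^2 .
\]
Applying \eqref{eq:growth} to $\Psi_v(z_k)$, we get
\[
\E\Psi_k^*\ge\sum_vP_{kv}\Big[\E\Psi_v^*+2L\,\E\|z_k-z_v\|^2-\frac1L\sum_{C_{kv}}w^v_{il}\E\|r_{il}\|^2\Big].
\]
Multiply by $\rho_{ek}$ and sum over $k\ne0$. Since $\sum_k\rho_{ek}P_{kv}=\rho_{ev}$ for $v\ne e$, all values $\E\Psi^*$ cancel except $\E\Psi_e^*$. By the definition of the walk and smoothness,
\[
\sum_vP_{kv}\|z_k-z_v\|^2\ge\frac{15}{16}a_k\sum_ip_i\|z_k-z_{s_i(k)}\|^2\ge\frac{15a_k}{16L^2}\sum_ip_i\|r_{ik}\|^2 .
\]
So the distance terms contribute at least $15V_e/(8L)$. Finally, fix $(i,l)$. A trajectory moves at most once from an event where $(i,l)$ is settled to one where it is open. Hence
\[
\sum_{k,v:\,(i,l)\in C_{kv}}\rho_{ek}P_{kv}\rho_{vl}\le\rho_{el},
\]
and the subtracted terms total at most $V_e/L$.
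\end{proof}

\begin{lemma}\label{lem:regret}
Suppose Assumptions \ref{as:f} and \ref{as:order} hold, fix $e\neq0$, and let
\[
R_e(u)=\sum_{l\ne0}\rho_{el}a_l\Big[\langle\Phi(z_l),z_l-u\rangle-\frac\mu2\|z_l-u\|^2\Big].
\]
There are a random vector $N$ and a random scalar $U$, with $\E N=0$ and $\E[U+\|N\|^2/(2L)]\le0$, such that for all $u\in\Z$,
\[
R_e(u)+\frac{5L}2\|u-z_e\|^2\le8L\rho_{e0}\|u-z_0\|^2+\langle N,u-z_0\rangle+U .
\]
\end{lemma}
\begin{proof}
The difference $\psi^e_{il}(u)-\langle\Phi_i(z_l),u-z_l\rangle$ is at most $\|r_{il}\|^2/(2L)$ for an open pair. For a settled pair it equals $(\xi_{il}-1)\langle r_{il},u-z_l\rangle$. Substituting in \eqref{eq:Psi} and using \eqref{eq:growth} gives the inequality, with
\[
N=\sum_{\rm settled}w^e_{il}(\xi_{il}-1)r_{il},\qquad
U=-\Psi_e^*+\sum_{\rm open}\frac{w^e_{il}\|r_{il}\|^2}{2L}+\sum_{\rm settled}w^e_{il}(\xi_{il}-1)\langle r_{il},z_0-z_l\rangle .
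\]
Order the pairs by increasing $l$. Since $z_l$ and $r_{il}$ depend only on variables $\xi_{i'l'}$ with $l'<l$, both sums over settled pairs are sums of martingale differences. They have mean zero, and $\E\|N\|^2\le\sum_{\rm settled}w^e_{il}\E\|r_{il}\|^2$. Thus $\E[U+\|N\|^2/(2L)]\le-\E\Psi^*_e+V_e/(2L)\le0$ by Lemma~\ref{lem:energy}.
\end{proof}

\begin{theorem}\label{thm:cc}
Suppose Assumptions \ref{as:f} and \ref{as:order} hold with $\mu=0$. For every schedule, every event $e\ne0$, and every $D>0$, the output of \texttt{BWDA} satisfies
\[
\E\,\Gap_D(\bar z_e)\le\frac{17LD^2}{H_e}.
\]
\end{theorem}
\begin{proof}
Let $u=(x,y)\in\Z$ with $\|u-z_0\|\le D$. Convexity-concavity gives $f(\bar x_e,y)-f(x,\bar y_e)\le R_e(u)/W_e$. Lemma~\ref{lem:regret} and Young's inequality give
\[
R_e(u)\le\frac{17}2LD^2+U+\frac{\|N\|^2}{2L}.
\]
Take the supremum over $u$, then the expectation, and use $W_e\ge H_e/2$.
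\end{proof}

\textbf{Discussion.} With a server, Theorem~\ref{thm:cc} gives the rate $O(\tau_{\rm avg}LD^2/T)$. Thus the $1/T$ rate survives, and an agent's delay is charged only in proportion to its weight. In the first example of Section~\ref{sec:set}, this improves on bounds based on the largest delay by a factor of order $n$. The deterministic version satisfies the bound on each realized schedule, so its delays may even be chosen by an adversary who sees the iterates.

\section{Analysis of Backward-Walk Dual Averaging for Strongly Convex-Strongly Concave Functions}\label{sec:sc}
When $\mu>0$, the error is controlled by the probability that the backward walk survives. Fix $e\ne0$, and let $\Delta$ be the largest lag $\delta_{il}$ with $0\ne l\preceq e$. By \eqref{eq:lag}, $\Delta\le1/p_{\min}$ in every schedule. The algorithm does not need to know $\Delta$.

\begin{theorem}\label{thm:sc}
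Suppose Assumptions \ref{as:f} and \ref{as:order} hold with $\mu>0$, and let $z^*$ be the saddle point. For every schedule and every event $e\neq0$, \texttt{BWDA} satisfies
\[
\E\|z_e-z^*\|^2\le\frac{16}5\exp\Big(-\frac{H_e}{\max\{64\kappa,\Delta\}}\Big)\|z_0-z^*\|^2 .
\]
\end{theorem}
\begin{proof}
Strong convexity-concavity gives $R_e(z^*)\ge0$. So Lemma~\ref{lem:regret} yields
\[
\E\|z_e-z^*\|^2\le\tfrac{16}5\rho_{e0}\|z_0-z^*\|^2 .
\]
Let $\gamma=\min\{\theta/4,1/\Delta\}$. We show by induction that $\rho_{k0}\le\exp(-\gamma H_k)$ for $k\preceq e$. This is clear for $k=0$. For $k\ne0$, the transition probabilities sum to $1-\theta a_k$, and $\sum_vP_{kv}(H_k-H_v)\le2a_k$. Since $\exp(t)\le1+2t$ on $[0,1]$,
\[
\exp(\gamma H_k)\rho_{k0}\le\sum_vP_{kv}\exp\big(\gamma(H_k-H_v)\big)\le1-\theta a_k+4\gamma a_k\le1 .\qedhere
\]
\end{proof}

\textbf{Discussion.} In the fixed network of Section~\ref{sec:set}, $\Delta=O(\tau_{\max}/\bar\tau)$. Every agent then reaches accuracy $\epsilon$ in time $O((\kappa\bar\tau+\tau_{\max})\log(1/\epsilon))$. The condition number multiplies only the average latency.

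\section{Lower Bounds for Every Schedule}\label{sec:lb}
Fix a schedule and an output event $T\ne0$. Events that do not precede $T$ cannot affect its output. We delete them and renumber, so that $0,\dots,T-1$ all precede $T$.

\textbf{Key Insight and Outline of Analysis.} Lower bounds in distributed optimization usually split the links of a chain among the agents \cite{arjevani,scaman}. We replace the chain by a flow that is fitted to the schedule. A \emph{hidden flow of value $\Lambda>0$} consists of vertices $0,\dots,J$, masses $m_a\ge0$ with $\sum_am_a\le1$, numbers $\varphi_i(a,b)\ge0$ for $a\ne b$, and levels $\lambda(e)\in\{0,\dots,J-1\}$ for the events $e\ne0$, such that:
\begin{enumerate}
\item[(F1)] $\varphi=\sum_ip_i\varphi_i$ is a flow of value $\Lambda$ from $0$ to $J$.
\item[(F2)] $\sum_b(\varphi_i(a,b)+\varphi_i(b,a))\le m_a$ for all $i$ and $a$.
\item[(F3)] Let $0\ne v\prec e$. Then $\lambda(v)\le\lambda(e)$. If moreover $v$ belongs to $i$, $\varphi_i(a,b)>0$, and $\min\{a,b\}\le\lambda(v)$, then $\max\{a,b\}\le\lambda(e)$.
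\end{enumerate}
The vertices will be unknown directions in space. Condition (F2) gives smoothness, and (F3) keeps direction $J$ undiscovered. We first construct hidden flows of value about $1/(qH_T)$, or $1/H_T$ in the centralized case. We then turn them into hard functions.

A \emph{word} is a nonempty sequence $(S_1,\dots,S_J)$ of nonempty sets of agents. Its \emph{cost} is $\sum_b1/p(S_b)$. It \emph{occurs} in a set $I$ of events if $I$ contains a chain $v_1\prec\dots\prec v_J$ in which $v_b$ belongs to some agent of $S_b$. The next lemma is an approximate max-flow min-cut theorem for causal orders, in the spirit of \cite{leighton}.

\begin{lemma}\label{lem:word}
Under Assumption~\ref{as:order}, some word of cost at most $53qH_T$ does not occur in $\{1,\dots,T-1\}$. Consequently there is a hidden flow of value $1/(106qH_T)$.
\end{lemma}
\begin{proof}
Let $K(t)$ be the least cost of a word that does not occur in $\{1,\dots,t\}$. Then $K(0)=1$ and $K$ is nondecreasing. Appending the set of all agents to a word shows that $K(t+1)\le K(t)+1$. Concatenating words shows that every word of cost less than $K(t)-K(s)$ occurs in $(s,t]$.

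Let $R=\lfloor(K(T-1)-1)/13\rfloor$. For $0\le r\le R$, let $t_r$ be the first $t$ with $K(t)\ge1+13r$. Then $K(t_r)<2+13r$. So, for $g\ge1$ and $r+g\le R$,
\begin{equation}\label{eq:slab}
\text{every word of cost at most $12g$ occurs in $(t_r,t_{r+g}]$.}
\end{equation}
Write $I_r=(t_{r-1},t_r]$. Call an event $e$ \emph{$r$-informed} if the agents that have an event $v$ with $t_r<v\prec e$ have total weight at least $2/3$. This property passes to successors of $e$, and to later events of any agent to which $e$ belongs.

\emph{Step 1. If $r+q\le R$, the agents that have an $r$-informed event numbered at most $t_{r+q}$ have weight at least $5/6$.}

We construct sets $G_0,\dots,G_q$ of weight at least $5/6$, where $G_0$ contains all agents. Given $G_{b-1}$ and a set $X$ of agents, let $\Gamma_b(X)$ be the set of $j\in G_{b-1}$ such that $(\{j\},X)$ occurs in $I_{r+b}$, with $\Gamma_b(\emptyset)=\emptyset$. The map $\Gamma_b$ preserves unions. If $p(X)\ge1/6$, then \eqref{eq:slab} forces $p(G_{b-1}\setminus\Gamma_b(X))<1/6$, and hence $p(\Gamma_b(X))>2/3$.

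Call $X$ \emph{bad} if $p(X)<1/6$ and $p(\Gamma_b(X))\le2p(X)$. Let $X^*$ be a bad set of largest weight, and let $G_b$ be its complement. No nonempty $X\subseteq G_b$ is bad. Otherwise $X\cup X^*$ would have weight at least $1/6$ by maximality, while $p(\Gamma_b(X\cup X^*))<2/3$. Therefore
\[
p(\Gamma_b(X))\ge\min\{2p(X),2/3\}\qquad(X\subseteq G_b).
\]
For $i\in G_q$, put $X_q=\{i\}$ and $X_{b-1}=\Gamma_b(X_b)$. Since $2^qp_i\ge1$, we have $p(X_0)\ge2/3$. Let $w$ be the last event of $i$ in $I_{r+q}$. By Assumption~\ref{as:order} and downward induction on $b$, every agent of $X_{b-1}$ has an event in $I_{r+b}$ that precedes $w$. So $w$ is $r$-informed.

\emph{Step 2. Every $r$-informed event $e$ satisfies $H_e\ge(r+1)/(3q)$.}

We use induction on $r$. Let $A$ be the set of agents that witnesses that $e$ is $r$-informed. Let $\sigma_i$ be the largest $r'<r$ such that $s_i(e)$ is $r'$-informed, or $-1$ if there is none. We claim that every nonempty set $S$ contains an agent $i$ with
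\begin{equation}\label{eq:tail}
r-\sigma_i\le q+\lceil1/p(S)\rceil .
\end{equation}
Put $g=\lceil1/p(S)\rceil$ and $r'=r-g-q$. The claim is trivial if $r'<0$. Otherwise let $G$ be the set of agents given by Step 1 for $r'$. The word $(G,S,A)$ has cost at most $g+3$. By \eqref{eq:slab}, it occurs as a chain $v_1\prec v_2\prec v_3$ in $(t_{r-g},t_r]$.

The event $v_1$ belongs to an agent with an earlier $r'$-informed event. So $v_1$ and $v_2$ are $r'$-informed. The event $v_3$ belongs to an agent with a later event that precedes $e$. So $v_2\prec v_3\prec e$. If $i\in S$ is an agent to which $v_2$ belongs, it follows that $s_i(e)\ge v_2$ is $r'$-informed. This proves \eqref{eq:tail}.

Number the agents so that $r-\sigma_i$ is nonincreasing, and apply \eqref{eq:tail} to $S=\{1,\dots,i\}$. We obtain
\[
\sum_ip_i(r-\sigma_i)\le q+1+\sum_i\frac{p_i}{p_1+\dots+p_i}\le q+2+\ln\frac1{p_{\min}}\le3q .
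\]
By \eqref{eq:H} and the induction hypothesis, $H_e\ge1+\sum_ip_i(\sigma_i+1)/(3q)\ge(r+1)/(3q)$.

\emph{Step 3. Conclusion.} If $R\ge1$, the agents with no event in $I_R$ have weight less than $1/12$ by \eqref{eq:slab}. So $T$ is $(R-1)$-informed. In all cases $R\le3qH_T$, and $K(T-1)<14+13R\le53qH_T$.

Let $(S_1,\dots,S_J)$ be a word of cost $K(T-1)$ that does not occur, and let $\Lambda=1/(106qH_T)$. Put $\varphi_i(b-1,b)=\Lambda/p(S_b)$ for $i\in S_b$, and set all other $\varphi_i$ to zero. Put $m_b=\Lambda/p(S_b)+\Lambda/p(S_{b+1})$, omitting undefined terms. Let $\lambda(e)$ be the length of the longest prefix of the word that occurs among the nonzero predecessors of $e$. Then $\sum_bm_b\le1$ and $\lambda(e)<J$, and (F1)--(F3) hold by construction.
\end{proof}

For centralized schedules we can remove the factor $q$ by letting slow agents carry flow along long edges.

\begin{lemma}\label{lem:central}
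A centralized schedule has a hidden flow of value $1/(64H_T)$. Moreover, $H_T\ge T/(16\tau_{\rm avg})$.
\end{lemma}
\begin{proof}
We use only that each $s_i$ is nondecreasing, so no events need to be deleted for this lemma. For each $i$, partition $\{1,\dots,T\}$ into the \emph{blocks} $(s_i(T),T]$, $(s_i(s_i(T)),s_i(T)]$, and so on. For nonnegative measures $\nu,\eta$ on $\{1,\dots,T\}$, define
\[
B(\nu)=\sum_ip_i\sum_{I\text{ block of }i}\nu(I)^2,\qquad
Q(\nu,\eta)=\sum_ip_i\sum_k\nu_k\,\eta\big((s_i(k),k]\big).
\]
The interval $(s_i(k),k]$ contains the part of the block of $k$ up to $k$. It is contained in the union of that block and the preceding one. Hence
\[
B(\eta)\le2Q(\eta,\eta),\qquad Q(\nu,\eta)\le2\sqrt{B(\nu)B(\eta)} .
\]
Take $\eta_k=H_k-H_{k-1}\ge0$. By \eqref{eq:lag}, $Q(\eta,\eta)=H_T$, and $Q(\nu,\eta)=1$ for every probability measure $\nu$. For every such $\nu$ we get
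\begin{equation}\label{eq:cap}
B(\nu)\ge\frac1{8H_T}.
\end{equation}
For uniform $\nu$ we have $B(\nu)\le2Q(\nu,\nu)=2\tau_{\rm avg}/T$. This proves the second claim.

Now take $J=T$ and $\lambda(k)=k-1$. Allow agent $i$ to use the pair $a<b$, in either direction, when $s_i(b)\le a$. Then (F3) holds: if $a<v\le s_i(e)$, then $s_i(b)<s_i(e)$, so $b<e$. Maximizing $\Lambda$ over $m$ and the $\varphi_i$ is a feasible and bounded linear program. Its dual minimizes $\beta$ over potentials $\pi$ and numbers $\gamma_i(a)\ge0$, subject to
\[
\pi_0=0,\quad\pi_T=1,\quad \sum_ip_i\gamma_i(a)\le\beta\ \ \text{for all }a,\quad
|\pi_a-\pi_b|\le\gamma_i(a)+\gamma_i(b)\ \ \text{for pairs allowed to }i .
\]
Take a dual feasible point. For $t\in(0,1]$, let $k(t)$ be the first $k$ with $\pi_k\ge t$. Let $\nu$ be the law of $k(t)$ for uniform $t$. For a block $I$ of agent $i$, the set $\{t:k(t)\in I\}$ is an interval of length $\nu(I)$. Let $t$ lie in the interior of its first half, and put $t'=t+\nu(I)/2$. The pair $k(t)-1<k(t')$ is allowed to $i$, so
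\[
\gamma_i(k(t)-1)+\gamma_i(k(t'))\ge\pi_{k(t')}-\pi_{k(t)-1}\ge\nu(I)/2 .
\]
Integrate over $t$, sum over the blocks, and average over $i$. This gives $2\beta\ge B(\nu)/4$, so $\beta\ge1/(64H_T)$ by \eqref{eq:cap}. Linear programming duality completes the proof.
\end{proof}

We now build the hard functions. Randomized algorithms are handled by a random rotation together with flat regions, as in \cite{woodworth,censor}.

\begin{lemma}\label{lem:hard}
Suppose there is a hidden flow of value $\Lambda$. Let $0<\alpha\le1/2$, and fix a finite bound on the number of evaluations. Let $\mathcal X=\mathcal Y$ be the ball of radius $2$ about the origin in $\mathbb R^d$, with $d$ sufficiently large, and let $z_0=0$. For every randomized algorithm there are $\alpha$-strongly convex-strongly concave $f_1,\dots,f_n$, with $4$-Lipschitz gradients, such that the output $\hat z$ at $T$ satisfies
\[
\E\|\hat z-z^*\|^2\ge\tfrac12\exp(-6\alpha/\Lambda).
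\]
\end{lemma}
\begin{proof}
By cancelling cycles, we may assume that $\varphi$ is a sum of flows along paths from $0$ to $J$. Increase every mass by $1/(J+1)$, and increase $m_J$ by a further $1$. Now all masses are positive, $m_J\ge1$, and $\sum_am_a\le3$. By (F1) and (F2), $\Lambda\le\min\{m_0,m_J\}$.

\emph{The functions.} Let $\zeta>0$. Let $c$ be the odd function whose derivative at $t\ge0$ is $\min\{1,(2-t/\zeta)_+\}$, so that $|c|\le3\zeta/2$. Let $\omega$ be the $C^1$ function with $\omega(0)=\omega'(0)=0$ and $\omega''(t)=\frac32\one\{\zeta<|t|<2\zeta\}$. Put
\[
\vartheta(t)=(|t|-\zeta)_+^2,\qquad h(s,t)=st-c(s)c(t)+\omega(s)-\omega(t).
\]
Almost everywhere, $h_{ss}\in[0,3]$, $h_{tt}\in[-3,0]$, and $h_{st}\in[0,1]$. So $h$ is convex-concave with a $4$-Lipschitz gradient. It vanishes on $[-\zeta,\zeta]^2$. The gradients of $\vartheta$ and $h$ are uniformly within $O(\zeta)$ of those of $t^2$ and $st$.

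For orthonormal $u_0,\dots,u_J\in\mathbb R^d$, write $X_a=\langle u_a,x\rangle/\sqrt{m_a}$ and $Y_a=\langle u_a,y\rangle/\sqrt{m_a}$. Define
\begin{align*}
f_i(x,y)={}&\sum_{a,b}\varphi_i(a,b)\Big[\frac{\vartheta(X_a-X_b)-\vartheta(Y_a-Y_b)}4+\frac{h(X_a,Y_b)+h(X_b,-Y_a)}2\Big]\\
&+\frac\Lambda4\sum_{a\in\{0,J\}}\big(\vartheta(X_a)-\vartheta(Y_a)\big)-\Lambda(X_0-Y_0)+\frac\alpha2\big(\|x\|^2-\|y\|^2\big).
\end{align*}
Each $f_i$ is $\alpha$-strongly convex-strongly concave. Each bracket has Hessian norm at most $3$ in its four variables. By (F2), the first line therefore has a $3$-Lipschitz gradient in $(x,y)$. The second line adds at most $1/2+\alpha\le1$.

\emph{The saddle point.} First replace $\vartheta(t)$ by $t^2$ and $h(s,t)$ by $st$. Then $f(x,y)=-f(y,x)$, so the unconstrained saddle point has $x=y$. It lies in the span of the $u_a$. Using conservation of flow, its stationarity equations become
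\begin{equation}\label{eq:stat}
\alpha m_bX_b=\sum_a\varphi(a,b)(X_a-X_b)+\Lambda(1-X_0)\one\{b=0\}.
\end{equation}
Considering a largest and a smallest coordinate shows that $0\le X_b\le1$, so $\|x\|^2\le3$. Equation \eqref{eq:stat} also shows that $X_0>0$, and that positivity propagates along the paths of $\varphi$. Divide \eqref{eq:stat} by $X_b$, use $t-1\ge\ln t$, and sum over the vertices on these paths:
\[
3\alpha\ge\sum_{a,b}\varphi(a,b)\ln\frac{X_a}{X_b}-\Lambda\ln X_0=-\Lambda\ln X_J .
\]
Thus $X_J=Y_J\ge\exp(-3\alpha/\Lambda)$.

By strong monotonicity, the unconstrained saddle point $z^*$ of the actual function tends to this point as $\zeta\to0$, uniformly in $d$ and the $u_a$. Since $m_J\ge1$, we can fix $\zeta$ so small that $z^*\in\Z$ and
\begin{equation}\label{eq:far}
\|z-z^*\|^2\ge\exp(-6\alpha/\Lambda)\qquad\text{for every $z$ with }|X_J|,|Y_J|<\zeta/2 .
\end{equation}

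\emph{Direction $u_J$ stays hidden.} Draw the orthonormal family uniformly at random. Consider a modified run in which the answers at each event $v\ne0$ omit all brackets with $\min\{a,b\}>\lambda(v)$, and also the term $a=J$ in the second line. The answers at event $0$ involve only $u_0$. By (F3) and induction, the points chosen at an event $e$ of this run depend only on $u_0,\dots,u_{\lambda(e)}$ and the random bits.

Given these, each $u_a$ with $a>\lambda(e)$ is uniform on the unit sphere of a subspace of dimension at least $d-J$. Hence $\E\langle u_a,x\rangle^2\le4/(d-J)$ for each point $(x,y)$ chosen at $e$, and likewise for $y$. For large $d$, Markov's inequality and a union bound give the following with probability at least $1/2$: every point chosen at any event $e$, including the output, has $|X_a|,|Y_a|<\zeta/2$ for all $a>\lambda(e)$.

In that case the omitted terms vanish near every query. So the modified run coincides with the true one, and \eqref{eq:far} applies to $\hat z$. Averaging over the family yields one fixed family with the stated bound.
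\end{proof}

\begin{theorem}\label{thm:lb}
There are absolute constants $c_1,c_2>0$ with the following property. Fix weights $p$, a schedule satisfying Assumption~\ref{as:order}, an event $T\ne0$, numbers $L,D>0$, and a finite bound on the number of evaluations. Let $\Z$ be a product of two balls of radius $D/\sqrt2$ and sufficiently large dimension, centered at $z_0$. Let $\hat z$ be the output at $T$ of any randomized algorithm, which may know the entire schedule.
\begin{enumerate}
\item There is a problem satisfying Assumption~\ref{as:f}, with every $f_i$ convex-concave, for which
\[
\E\,\Gap_D(\hat z)\ge\frac{c_1LD^2}{qH_T}.
\]
\item If $\kappa=L/\mu\ge8$, there is a problem satisfying Assumption~\ref{as:f}, with every $f_i$ $\mu$-strongly convex-strongly concave and $z^*\neq z_0$, for which
\[
\E\|\hat z-z^*\|^2\ge\frac1{16}\exp\Big(-\frac{c_2qH_T}\kappa\Big)\|z_0-z^*\|^2 .
\]
\end{enumerate}
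If the schedule is centralized, both bounds hold with $q$ replaced by $1$.
\end{theorem}
\begin{proof}
By scaling, assume $L=4$, $D^2=8$, and $z_0=0$. Take the hidden flow from Lemma~\ref{lem:word}, or from Lemma~\ref{lem:central} in the centralized case. For the first claim, apply Lemma~\ref{lem:hard} with $\alpha=\Lambda/6$. Since $\Gap_D(\hat z)\ge\frac\alpha2\|\hat z-z^*\|^2$, the expected gap is at least $\Lambda\exp(-1)/24$. For the second claim, take $\alpha=4/\kappa$ and use $\|z^*\|^2\le8$.
\end{proof}

\textbf{Discussion.} Theorems~\ref{thm:cc} and \ref{thm:lb} determine the optimal gap within a constant on every centralized schedule, and within $O(q)$ on every schedule. Thus advance knowledge of the delays is worth at most these factors.

The factor $q$ cannot simply be dropped from Theorem~\ref{thm:lb}. On a bounded-degree expander with equal weights, the depth after $t$ synchronous rounds grows like $t/\log n$. Yet when every $f_i$ is SC-SC, as in our hard instances, gossip methods need only $O(\kappa\log(1/\epsilon))$ rounds as $\epsilon\to0$ \cite{kovalev}. We leave open a characterization within a constant on every network, and whether the rate of \texttt{BWDA} can be attained with messages of bounded length.

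\end{document}
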